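# Ambiguous Language and the Limits of Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Kets bounded the extent to which players with a common prior can agree to disagree about a proposition by the probability $\epsilon$ that they interpret it differently. We show that this linear bound does not extend to players who repeatedly report their probabilities along the links of a strongly connected network, although such reports force consensus when $\epsilon=0$. We use finite structures and innermost-scope semantics, and study the worst-case expected difference between two players' final probabilities. On a one-way ring of $n\ge3$ players it has order $\min\{1,n\sqrt\epsilon\}$, and no strongly connected network does worse by more than a constant factor. We also classify all rings that mix one-way and two-way communication. For a fixed ring, the order as $\epsilon\to0$ is $\epsilon$, $\sqrt{\epsilon/\log\log(1/\epsilon)}$, or $\sqrt\epsilon$, and all three occur with four players. The same rates hold for unambiguous language and priors within total variation distance $\epsilon$.

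## 1 Introduction

People who keep comparing their forecasts are supposed to end up with the same forecast. Aumann (1976) proved that players with a common prior have equal posteriors whenever those posteriors are common knowledge. Geanakoplos and Polemarchakis (1982) showed that repeated public announcements get them there. Parikh and Krasucki (1990) showed that the announcements need not be public. If Ann keeps reporting her probability to Bob, Bob to Carol, and Carol to Ann, then the three eventually agree.

All of this presumes that the three are forecasting the same event. Suppose that the topic is whether there will be a recession, and that in a few borderline cases Ann would use the word while the others would not. Halpern and Kets (2012) introduced a logic for such situations. They showed that ambiguity lets players agree to disagree, but also that its effect is limited. Their Proposition 3.2 says that if the borderline cases have prior probability at most $\epsilon$, and all states are reachable, then it cannot be common belief that one player's probability is below $b$ and another's is above $b'$, where $b'>b+\epsilon$.

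Thus Aumann's theorem degrades linearly with the amount of ambiguity. Since private reports are as good as public ones for reaching consensus, it is natural to expect the same of the theorem of Parikh and Krasucki. We show that this is false. Ann, Bob, and Carol can talk forever while two of them differ, in every state, by order $\sqrt\epsilon$. It is enough for Ann to interpret one proposition differently from the others in one state.

We then determine how large the effect can be. We consider finite structures with a common prior, in which players are aware of each other's interpretations, and we measure the expected difference between two players' final probabilities. In the worst case, it has order $\min\{1,n\sqrt\epsilon\}$ on a one-way ring of $n$ players. Up to a constant, this is the maximum over all strongly connected networks. If neighbors talk in both directions, the order is $\min\{1,n\epsilon\}$ (Theorem 3.4).

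Between these two cases lies a third. Take a fixed ring in which everybody reports to the next player, and some players report back. The one-way edges cut the ring into arcs. Theorem 4.3 gives the worst-case disagreement as $\epsilon\to0$:

| Ring | Disagreement |
|---|---|
| at most one one-way edge | $\Theta(\epsilon)$ |
| two one-way edges, each arc has at most two players | $\Theta(\epsilon)$ |
| two one-way edges, some arc has at least three players | $\Theta\big(\sqrt{\epsilon/\log\log(1/\epsilon)}\big)$ |
| at least three one-way edges | $\Theta(\sqrt\epsilon)$ |

In particular, this identifies exactly the rings to which the linear bound extends.

Several other quantitative agreement theorems are known. The closest, after that of Halpern and Kets, is due to Hellman (2013), who bounds commonly known disagreement linearly in the distance between the priors. Monderer and Samet (1989) and Pawlowitsch, Schrott, and Toneian (2026) keep a common prior and a common event, and relax common knowledge. Aaronson (2005) bounds the time needed for approximate agreement, including on strongly connected networks. The direction of communication is known to matter if players report decisions other than probabilities (Parikh and Krasucki 1990; Krasucki 1996). Our results show that it also matters for probabilities, once there is any ambiguity. The logic itself is developed further by Halpern and Kets (2014, 2015). We know of no earlier sharp rates for network consensus, either with ambiguity or with almost common priors.

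Section 2 reviews the logic and adds communication. Section 3 gives the three-player example and treats large networks. Section 4 classifies rings, Section 5 transfers the results to heterogeneous priors, and Section 6 lists what remains open.

## 2 Syntax and Semantics

### 2.1 Structures with ambiguity

We need only a small part of the framework of Halpern and Kets (2012). There are players $1,\dots,n$ and one primitive proposition $p$. Formulas are built using Boolean connectives and rational linear inequalities in terms $\mathit{pr}_i(\varphi)$. We write $B_i\varphi$ for $\mathit{pr}_i(\varphi)=1$.

A *structure* $M$ consists of a finite state space $\Omega$, a common prior $\nu$ with full support, and, for each player $i$, an information partition $\Pi_i$ and a set $[[p]]_i\subseteq\Omega$. This set is $i$'s interpretation of $p$. In our constructions, states of weight zero are tacitly deleted.

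Let $Y_i$ be the indicator of $[[p]]_i$, let $E$ denote expectation under $\nu$, and put
$$X_i=E[Y_i\mid\Pi_i].$$
We use *innermost-scope* semantics, in which $\mathit{pr}_i(\varphi)$ is computed using $i$'s interpretation of $\varphi$, whoever is evaluating it. Thus $\mathit{pr}_i(p)\ge b$ holds at $\omega$ iff $X_i(\omega)\ge b$. We say that $j$ *knows* a random variable if it is constant on each cell of $\Pi_j$.

Define
$$\mathrm{amb}(M)=\nu(Y_1,\dots,Y_n\text{ are not all equal}),\qquad \mathrm{gap}(M)=\max_{i,j}E|X_i-X_j|.$$
In the terminology of Halpern and Kets, $p$ is *only $\epsilon$-ambiguous* if $\mathrm{amb}(M)\le\epsilon$. This is a demanding condition: there must be a single event of probability at most $\epsilon$ outside which all $n$ interpretations coincide.

### 2.2 Communication

A *network* is a directed graph $G$ on the players. A link $i\to j$ means that $i$ reports to $j$. As in Parikh and Krasucki (1990), the links are used according to a commonly known schedule in which each appears infinitely often. When $i\to j$ is used, $j$ learns the current value of $X_i$, so $\Pi_j$ is refined by the level sets of $X_i$.

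**Definition 2.1.** A structure is *settled* for $G$ if $j$ knows $X_i$ for every link $i\to j$. The *worst-case disagreement* of $G$ is
$$D_G(\epsilon)=\sup\{\mathrm{gap}(M): M\text{ is settled for }G,\ \mathrm{amb}(M)\le\epsilon\}.$$

Equivalently, $M$ is settled if the formulas $(\mathit{pr}_i(p)\ge b)\Rightarrow B_j(\mathit{pr}_i(p)\ge b)$ are valid in $M$ for all links $i\to j$ and all rational $b$.

Since $\Omega$ is finite, communication eventually stops refining the partitions. The resulting structure is settled and has the same ambiguity as the initial one. Conversely, communication leaves a settled structure unchanged. So $D_G(\epsilon)$ is exactly the worst disagreement that can survive unlimited reporting, whatever the schedule.

A *ring* is a network on $n\ge3$ players that consists of all the links $j-1\to j$ (indices mod $n$) and any set of their reversals. An edge $\{j-1,j\}$ is *two-way* if it carries both links, and *one-way* otherwise. The *arcs* are the components left when the one-way edges are removed. The *one-way ring* and the *two-way ring* have edges of only the named kind.

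## 3 Agreeing to disagree revisited

Every network with at least two players has $D_G(\epsilon)\ge\epsilon$ for $0<\epsilon\le1$. To see this, give the players no information, let $[[p]]_1$ have probability $\epsilon$, and let the other interpretations be empty. The question is how much more is possible.

### 3.1 What communication guarantees

Suppose that $\mathrm{amb}(M)\le\epsilon$, and write $Y=Y_1$. If $j$ knows $h$, then $E[hX_j]=E[hY_j]$. Hence
$$\big|E[h\,(X_j-Y)]\big|\le\epsilon\quad\text{whenever $j$ knows $h$ and $|h|\le1$.}\tag{1}$$
We can think of $h$ as the size of a bet on $p$ that $j$ regards as fair. All our upper bounds use the common prior and the bound on ambiguity only through (1). The first ones are the usual arguments for consensus (compare Aaronson 2005), with an error term.

**Proposition 3.1.** *Let $M$ be settled for $G$, with $\mathrm{amb}(M)\le\epsilon$.*

*(a) If $i\to j$ and $j\to i$ are links, then $E|X_i-X_j|\le2\epsilon$.*

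*(b) If $j_0\to j_1\to\dots\to j_\ell=j_0$ is a closed walk and $\Delta_t=X_{j_t}-X_{j_{t-1}}$, then $E\sum_t\Delta_t^2\le2\ell\epsilon$.*

*(c) If $G$ is strongly connected, then $\mathrm{gap}(M)\le2n\sqrt\epsilon$.*

**Proof.** For (a), both players know $h=\mathrm{sign}(X_i-X_j)$. Apply (1) to each and subtract.

For (b), the increments sum to zero, and we have the pointwise identity
$$\sum_t\Delta_t(X_{j_t}-Y)=\tfrac12\sum_t\Delta_t^2.\tag{2}$$
Player $j_t$ knows $\Delta_t$, so (1) bounds the expectation of the left side by $\ell\epsilon$.

For (c), any two players $i,j$ lie on a closed walk of length $\ell\le2n$, and $|X_i-X_j|\le\frac12\sum_t|\Delta_t|$. By (b) and the Cauchy–Schwarz inequality, $E|X_i-X_j|\le\ell\sqrt{\epsilon/2}\le 2n\sqrt\epsilon$. ∎

### 3.2 Three players and one ambiguous state

The square root in Proposition 3.1(c) is not an artifact of the proof. In the next example, a large disagreement at one state is passed down a binary tree. At each level, the disagreement is halved while the total weight roughly doubles. At the last level, where the disagreement is $\delta$, the weight grows by a further factor of order $1/\delta$.

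**Example 3.2.** Consider the ring $1\to2\to3\to1$. Fix an even $d\ge2$ and let $\delta=2^{-d}/3$. Each state will carry *labels* $x_1,x_2,x_3$, which are the intended posteriors. Player $j$'s partition is generated by her *view* $(x_{j-1},x_j)$.

We first build a complete binary tree of depth $d$. Each node is an ordered pair $(x,z)$ of numbers, and has a player as its *owner*. The root is $(1/3,2/3)$, owned by player 1. If $(x,z)$ is an internal node owned by $j$, and $m=(x+z)/2$, then its children are $(z,m)$, owned by $j+1$, and $(m,x)$, owned by $j+2$.

The nodes at depth $t$ correspond one-to-one to the $2^t$ dyadic subintervals of $[1/3,2/3]$ of that level. They are *rising* ($x<z$) if $t$ is even, and *falling* if $t$ is odd. In particular, every leaf has the form $(x,x+\delta)$.

The root has weight 1. A node $\alpha=(x,z)$ with parent $\beta$ has weight
$$w_\alpha=w_\beta\cdot\begin{cases}(1-z)/z&\text{if $\alpha$ is internal and rising,}\\ z/(1-z)&\text{if $\alpha$ is internal and falling,}\\ (1-z)/\delta&\text{if $\alpha$ is a leaf.}\end{cases}$$

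The states are as follows.

- An internal node $\alpha=(x,z)$ with owner $j$ and midpoint $m$ gives one state of weight $w_\alpha$. Its labels are $(x_j,x_{j+1},x_{j+2})=(z,m,x)$, and $p$ is true there iff $\alpha$ is falling.
- A leaf $\alpha=(x,z)$ with owner $j$ gives two states, both with labels $(x_j,x_{j+1},x_{j+2})=(z,x,x)$. One has weight $xw_\alpha$ and makes $p$ true. The other has weight $(1-x)w_\alpha$ and makes $p$ false.

So far there is no ambiguity. Now split the root's state into two copies, of weights $2/3$ and $1/3$, and let player 1 alone regard $p$ as true in the first copy. The prior is proportional to the weights. Call the resulting structure $M_\delta$. ∎

**Proposition 3.3.** *The structure $M_\delta$ is settled for the one-way ring of three players, and $\mathrm{amb}(M_\delta)\le36\delta^2$. In every state, two players' posteriors differ by at least $\delta$. In particular, $\mathrm{gap}(M_\delta)\ge2\delta/3$.*

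**Proof.** We check that $X_j=x_j$ everywhere, by going through the possible views. A view that is a node of the tree is only ever held by that node's owner.

The root occurs as a view only in the two copies of its own state. There player 1 gives $p$ probability $2/3$, as required.

Any other node $\alpha=(x,z)$ occurs as a view precisely in its own states and those of its parent $\beta$. If $\alpha$ is internal and rising, internal and falling, or a leaf, then the owner's posterior is, respectively,
$$\frac{w_\beta}{w_\beta+w_\alpha},\qquad\frac{w_\alpha}{w_\beta+w_\alpha},\qquad\frac{w_\beta+xw_\alpha}{w_\beta+w_\alpha}.$$
By the choice of $w_\alpha$, this is $z$ in each case.

The remaining views have the form $(x+\delta,x)$ or $(x,x)$. They occur only in the two states of the leaf $(x,x+\delta)$, so the posterior is $x$.

Thus $X_j=x_j$. Since $j$'s view includes $x_{j-1}$, the structure is settled. In every state two labels differ by at least $\delta$, so the three pairwise differences sum to at least $2\delta$. This gives the bound on the gap.

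It remains to estimate the weights. Let $\lambda(z)=\ln(z/(1-z))$. On $[1/3,2/3]$ we have $|\lambda|\le\ln2$ and $|\lambda'|\le9/2$. Take an internal node $\alpha$, and let $z_t$ be the second coordinate of the node at depth $t$ on the path from the root to $\alpha$. Then
$$\ln w_\alpha=\lambda(z_1)-\lambda(z_2)+\lambda(z_3)-\cdots.$$
Since $|z_t-z_{t+1}|\le2^{-t}/3$, pairing consecutive terms gives
$$|\ln w_\alpha|\le\ln2+\sum_{t\text{ odd}}\tfrac32\,2^{-t}=\ln2+1.$$
So internal nodes have weights in $[1/6,6]$, and leaves have weights in $[1/(18\delta),4/\delta]$. There are $1/(3\delta)$ leaves and fewer internal nodes, and $\delta\le1/12$. The total weight $W$ therefore satisfies
$$\frac1{54\delta^2}\le W\le\frac2{\delta^2}.\tag{3}$$
The only ambiguous state has weight $2/3$, so $\mathrm{amb}(M_\delta)\le36\delta^2$. ∎

Because the disagreement holds in every state, it is common belief in $M_\delta$ that two players differ by at least $\delta$. This is consistent with the bound of Halpern and Kets, since the identity of the more optimistic player varies with the state.

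### 3.3 Many players

If the differences between neighbors on a long ring behaved like a random walk, they would add up to order $\sqrt{n\epsilon}$. We now show that they can be made to line up, without any increase in ambiguity.

**Theorem 3.4.** *There is an absolute constant $c>0$ such that the following hold for all $n\ge3$ and $0<\epsilon\le1$.*

*(a) Every strongly connected network on $n$ players has $D_G(\epsilon)\le\min\{1,2n\sqrt\epsilon\}$, and the one-way ring has $D_G(\epsilon)\ge c\min\{1,n\sqrt\epsilon\}$.*

*(b) The two-way ring has $c\min\{1,n\epsilon\}\le D_G(\epsilon)\le\min\{1,n\epsilon\}$.*

**Proof.** The upper bounds follow from Proposition 3.1(c) and (a), respectively. For the lower bounds we use structures that are invariant under rotation.

An *item* consists of a weight, a cyclic word of $n$ labels in $[1/3,2/3]$, and a bit at each position. It is *plain* if its bits are all equal. A finite list of items defines a structure: draw an item with probability proportional to its weight, and rotate it uniformly at random. Player $j$ regards $p$ as true iff the bit at position $j$ is 1. Her partition is generated by her view, which is $(x_{j-1},x_j)$ in part (a) and $(x_{j-1},x_j,x_{j+1})$ in part (b).

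For a view $v$, let $T(v)$ be the total weight of the pairs (item, position) that have view $v$ and bit 1. Define $F(v)$ likewise for bit 0. A player with view $v$ has posterior $T(v)/(T(v)+F(v))$. Call $v$ *balanced* if this equals her own label. If every view that occurs is balanced, then the structure is settled.

It suffices to balance the nonconstant views. Indeed, let $v$ be constant with label $x$. Since $x/(1-x)\in[1/2,2]$, we can balance $v$ by adding a plain item with all labels $x$ and weight at most $2(T(v)+F(v))/n$. No other view is affected. Doing this for every constant view at most triples the total weight.

*The one-way ring.* Let $q=\lfloor n/3\rfloor$, so that $q\ge n/5$. Take $\delta$ as in Example 3.2, with $q\delta\le1/6$. Turn each state of $M_\delta$ into an item of the same weight: repeat its three labels and bits $q$ times, and fill the remaining positions with player 3's label and bit. By the proof of Proposition 3.3, every nonconstant view is balanced.

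Put $a=1/(54\delta)$. Each leaf $(x,x+\delta)$ has given two plain items, one for each bit, of weight at least $a$ each. Their nonconstant views are $q$ copies of $(x,x+\delta)$ and $q$ copies of $(x+\delta,x)$.

For each run of $q$ consecutive leaves, covering $[x,x+q\delta]$, form the *tent*
$$x,\ x+\delta,\ \dots,\ x+q\delta,\ x+(q-1)\delta,\ \dots,\ x,$$
padded with copies of $x$ to length $n$. Add two plain items with this word, one for each bit, of weight $a$ each. Subtract $a/q$ from the weight of both items of each leaf in the run.

A leaf belongs to at most $q$ runs, so all weights stay nonnegative. The total weight is unchanged, and so are $T(v)$ and $F(v)$ for nonconstant $v$. Now balance the constant views. By (3), the total weight lies between $1/(54\delta^2)$ and $6/\delta^2$, and the ambiguity is at most $36\delta^2$.

There are $1/(3\delta)-q+1\ge1/(6\delta)$ tents. Together they have weight at least $1/(162\delta^2)$, and hence probability at least $1/972$. Let $s=\lceil q/2\rceil$. In at least $q-s+1\ge n/10$ rotations of a tent, players $1$ and $1+s$ both lie on its rising side. They then differ by $s\delta\ge n\delta/10$. So the gap is at least $n\delta/97200$.

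Finally, take the largest $\delta$ of the form $2^{-d}/3$, with $d\ge2$ even, that is at most $\min\{\sqrt\epsilon/6,\,1/(2n)\}$. It is at least a quarter of this minimum. It also satisfies $q\delta\le1/6$ and $36\delta^2\le\epsilon$, which proves (a).

*The two-way ring.* For $n=3$, use $D_G(\epsilon)\ge\epsilon$. For $n\ge4$, let $q=\lfloor n/4\rfloor$, and write $\mathsf L=1/3$ and $\mathsf H=2/3$. Take two plain items of weight 1, one for each bit, with the word $\mathsf L^{\lfloor n/2\rfloor}\mathsf H^{\lceil n/2\rceil}$. Take a third item of weight $1/q$, with the word $(\mathsf{LLHH})^q\mathsf H^{n-4q}$ and with bit 1 exactly where the label is $\mathsf H$.

The nonconstant views are $\mathsf{LLH}$, $\mathsf{HLL}$, $\mathsf{LHH}$, and $\mathsf{HHL}$. Each occurs once in each of the first two items and $q$ times in the third, so each is balanced. After we balance the constant views, the total weight is between 2 and 9. The ambiguity is at most $1/(2q)\le4/n$.

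In at least a third of the rotations of the first two items, two given players at distance $\lfloor n/2\rfloor$ differ by $1/3$. So the gap is at least $2/81$. Use this structure with probability $\min\{1,n\epsilon/4\}$, and put any remaining probability on one unambiguous state that every player recognizes. The ambiguity and the gap are scaled by the same factor, which proves (b). ∎

Thus, on a one-way ring, order $1/\sqrt\epsilon$ players suffice for a disagreement that stays bounded away from zero as $\epsilon\to0$. On a two-way ring it takes order $1/\epsilon$.

## 4 One-way or two-way communication?

We now fix a ring and let $\epsilon\to0$. Constants in this section may depend on $n$. Example 3.2 uses three one-way edges, while a ring with only one is still connected by its two-way edges. The interesting case is that of exactly two.

In this case we can improve on the bets $\Delta_j$ used in (2), by raising the stakes slightly when the disagreement is small.

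**Proposition 4.1.** *If $G$ is a ring with exactly two one-way edges, then $D_G(\epsilon)=O\big(\sqrt{\epsilon/\log\log(1/\epsilon)}\big)$.*

**Proof.** For $0<s\le1$, let $\Lambda(s)=\ln(1+\ln(1/s))$. This function is decreasing, and $\Lambda(1)=0$. For $0<s\le t\le1$ we have
$$0\le s(\Lambda(s)-\Lambda(t))\le s\ln(t/s)\le t-s.\tag{4}$$
In particular, $s\Lambda(s)\le1$. We also have
$$s(\Lambda(s)-\Lambda(t))\le s+t^2.\tag{5}$$
Indeed, $\Lambda(t^2)-\Lambda(t)\le\ln2<1$, which gives (5) if $s\ge t^2$. If $s<t^2$, then (4) bounds the additional term $s(\Lambda(s)-\Lambda(t^2))$ by $t^2$.

Let $M$ be settled for $G$, with $\mathrm{amb}(M)\le\epsilon$. Put $\Delta_j=X_j-X_{j-1}$ and $Z=\max_j|\Delta_j|$. Let $R$ be the sum of $|\Delta_j|$ over the two-way edges. By Proposition 3.1,
$$E[R]\le2n\epsilon,\qquad E[Z^2]\le2n\epsilon.\tag{6}$$
Player $j$ knows $h_j=\Delta_j\Lambda(|\Delta_j|)$, and $|h_j|\le1$. Here and below, $0\cdot\Lambda(0)$ means 0.

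At a state with $Z>0$, write $h_j=\Lambda(Z)\Delta_j+e_j$. On a two-way edge, (5) gives $|e_j|\le|\Delta_j|+Z^2$. On a one-way edge, (4) gives $|e_j|\le Z-|\Delta_j|$, and we claim that this is at most $R$. The claim is clear if the maximum $Z$ is attained on a two-way edge. Otherwise, it holds because $\sum_j\Delta_j=0$, so that the absolute values of the two one-way increments differ by at most $R$.

Hence $\sum_j|e_j|\le3R+nZ^2$. By (2),
$$\sum_jh_j(X_j-Y)\ge\tfrac12Z^2\Lambda(Z)-3R-nZ^2,$$
and this also holds when $Z=0$. Taking expectations and using (1) and (6), we get $E[Z^2\Lambda(Z)]=O(\epsilon)$.

Now let $\tau=\epsilon^{1/4}$, and split according to whether $Z\le\tau$. This gives
$$E[Z]\le\sqrt{\frac{E[Z^2\Lambda(Z)]}{\Lambda(\tau)}}+\frac{E[Z^2]}{\tau}=O\Big(\sqrt{\epsilon/\log\log(1/\epsilon)}\Big)+O(\epsilon^{3/4}).$$
Since $\mathrm{gap}(M)\le nE[Z]$, the result follows. ∎

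Small as it is, this improvement is the best possible. We obtain the matching structures as solutions of a linear program, whose value we bound by showing that no system of bets does much better than the one just used. The duality between priors and bets is familiar from Morris (1994) and Samet (1998).

**Proposition 4.2.** *Let $G$ be the ring $1\to2\leftrightarrow3\leftrightarrow4\to1$. There is a constant $C$ with the following property. For each integer $d>12$ and $\delta=2^{-d}/3$, some structure $M$ is settled for $G$, has $|X_1-X_2|\ge\delta$ in every state, and satisfies*
$$\mathrm{amb}(M)\le C\delta^2\log\log(1/\delta).$$

**Proof.** *Step 1: a linear program.* Let $\Gamma=\{1/3,\,1/3+\delta,\,\dots,\,2/3\}$. Consider probability distributions $\mu$ on the tuples $(a,b,c,y)\in\Gamma^3\times\{0,1\}$ with $a\ne b$, subject to
$$\sum_{c,y}\mu(a,b,c,y)(b-y)=0\ \text{ for all }a,b,\qquad \sum_{a,y}\mu(a,b,c,y)(b-y)=0\ \text{ for all }b,c.$$
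Such distributions exist: fix $(a,b,c)$ and let $y=1$ with probability $b$. Let $\gamma\ge0$ be the minimum, over these distributions, of
$$E_\mu|b-c|+\sum_{c,a}\Big|\sum_{b,y}\mu(a,b,c,y)(a-y)\Big|.\tag{7}$$

Take an optimal $\mu$ as the prior. Let players $1,2,3,4$ observe
$$(c,a),\qquad(a,b),\qquad(b,c),\qquad(b,c),$$
respectively. Players 2 and 3 interpret $p$ as $y=1$, so the constraints give $X_2=X_3=b$.

For player 4, change the truth value of $p$ on a part of each cell $(b,c)$ of conditional probability $|b-c|$, so that $X_4=c$. For player 1, likewise change it on just enough of each cell $(c,a)$ to make $X_1=a$. Both changes can be made after splitting the states into finitely many copies that no player can tell apart. The probabilities of the two changed sets are the two terms of (7).

The resulting structure is settled for $G$, has $|X_1-X_2|\ge\delta$ everywhere, and has ambiguity at most $\gamma$. It remains to bound $\gamma$.

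*Step 2: duality.* Write each absolute value in the second term of (7) as $|u|=\max_{|g|\le1}gu$. By linear programming duality, there are real functions $f_1,f_2,g$ on $\Gamma^2$, with $|g|\le1$, such that
$$\gamma\le|b-c|+g(c,a)(a-y)+\big(f_1(a,b)+f_2(b,c)\big)(b-y)$$
for all $(a,b,c,y)$ with $a\ne b$. Put
$$S(a,b,c)=f_1(a,b)+f_2(b,c)+g(c,a).$$
The right side of the inequality equals $|b-c|+g(c,a)(a-b)+S(a,b,c)(b-y)$. Choose $y=1$ if $S\ge0$, and $y=0$ otherwise. Since $b\in[1/3,2/3]$, we obtain
$$\gamma+\tfrac13|S(a,b,c)|\le|b-c|+g(c,a)(a-b)\qquad(a\ne b).\tag{8}$$

Taking $b=c$ shows that $g(c,a)(a-c)\ge\gamma$ whenever $a\ne c$. For $x<z$ in $\Gamma$, define $H(x,z)=g(x,z)-g(z,x)$. It follows that
$$\frac{2\gamma}{z-x}\le H(x,z)=|g(x,z)|+|g(z,x)|\le2.\tag{9}$$

*Step 3: $H$ is nearly additive.* Let $x_0<\dots<x_m$ be an arithmetic progression in $\Gamma$, with step $r$ and length $L=mr$. Let $H^*=\max_{s<t}H(x_s,x_t)$.

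Suppose that $a,b,c$ belong to the progression, with $a\ne b$ and $|b-c|\le r$. The last term of (8) is at most $r$ if $a=c$, and at most $LH^*$ otherwise. Thus
$$|S(a,b,c)|\le\eta,\qquad\text{where }\eta=3(2r+LH^*).$$

Let $u_i(a)=g(x_i,a)-g(x_{i+1},a)$. The functions $f_1$ and $f_2$ cancel in the identity
$$u_i(a)-u_i(a')=S(a,b,x_i)-S(a,b,x_{i+1})-S(a',b,x_i)+S(a',b,x_{i+1}).$$
Fix $s\le i<t$. Apply the identity first with $(a,a',b)=(x_i,x_s,x_{i+1})$, and then with $(a,a',b)=(x_{i+1},x_t,x_i)$. In both cases, $b$ differs from $a$ and $a'$, and is within $r$ of $x_i$ and $x_{i+1}$. Therefore
$$|u_i(x_i)-u_i(x_s)|\le4\eta,\qquad|u_i(x_{i+1})-u_i(x_t)|\le4\eta.$$
On the other hand, telescoping gives
$$\sum_{i=s}^{t-1}\big(u_i(x_i)+u_i(x_{i+1})\big)=\sum_{i=s}^{t-1}H(x_i,x_{i+1})+g(x_s,x_s)-g(x_t,x_t),$$
$$\sum_{i=s}^{t-1}\big(u_i(x_s)+u_i(x_t)\big)=H(x_s,x_t)+g(x_s,x_s)-g(x_t,x_t).$$
Subtracting, and writing $\theta=24mL$, we get
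$$\Big|H(x_s,x_t)-\sum_{i=s}^{t-1}H(x_i,x_{i+1})\Big|\le8m\eta=48L+\theta H^*.\tag{10}$$

Suppose that $\theta\le1/2$, and let $A=\sum_{i=0}^{m-1}H(x_i,x_{i+1})$. Since $H\ge0$, (10) gives $H^*\le A+48L+\theta H^*$, so $H^*\le2A+96L$. Using (10) once more,
$$H(x_0,x_m)\ge(1-2\theta)A-96L.$$

For a positive multiple $r\le1/3$ of $\delta$, let $\sigma(r)$ be the minimum of $H(x,x+r)/r$ over all $x$ with $x,x+r\in\Gamma$. Then $A\ge L\sigma(r)$. We have shown that, for $L=mr\le1/3$,
$$\sigma(L)\ge(1-2\theta)\,\sigma(r)-96\qquad\text{if }\theta=24mL\le1/2.\tag{11}$$

*Step 4: choosing the scales.* Each use of (11) costs only a constant, although it allows $r$ to be as small as a fixed power of $L$. Let $k_0=12$ and $k_{t+1}=\min\{d,\lfloor3k_t/2\rfloor\}$, and stop at the first $J$ with $k_J=d$. Then $J=O(\log d)$.

Put $L_t=2^{-k_t}/3$. For $t<J$, apply (11) with $L=L_t$ and $r=L_{t+1}$. Here $m\le2^{k_t/2}$ and $k_t\ge12+6t$, so the corresponding value of $\theta$ satisfies
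$$\theta_t\le8\cdot2^{-k_t/2}\le8^{-t-1}.$$
Hence $\prod_t(1-2\theta_t)\ge1-2/7>1/2$, and
$$\sigma(L_0)\ge\tfrac12\sigma(\delta)-96J.$$
By (9), $\sigma(L_0)\le2/L_0$ and $\sigma(\delta)\ge2\gamma/\delta^2$. We conclude that
$$\gamma\le(96J+2/L_0)\,\delta^2=O\big(\delta^2\log\log(1/\delta)\big).\qquad∎$$

We can now classify all rings.

**Theorem 4.3.** *Let $G$ be a fixed ring with $k$ one-way edges. As $\epsilon\to0$:*

*(a) if $k\le1$, or if $k=2$ and each arc has at most two players, then $D_G(\epsilon)=\Theta(\epsilon)$;*

*(b) if $k=2$ and some arc has at least three players, then $D_G(\epsilon)=\Theta\big(\sqrt{\epsilon/\log\log(1/\epsilon)}\big)$;*

*(c) if $k\ge3$, then $D_G(\epsilon)=\Theta(\sqrt\epsilon)$.*

*In each case, the lower bound is witnessed by structures in which, in every state, two players differ by at least a constant times the stated rate.*

**Proof.** (a) The lower bound is the example at the start of Section 3. If $k\le1$, then the two-way edges connect all the players, and Proposition 3.1(a) gives the upper bound.

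Suppose that $k=2$ and each arc has at most two players. Write the one-way links as $i\to j'$ and $j\to i'$, where $i,i'$ lie in one arc and $j,j'$ in the other. Players $i$ and $i'$ are equal or joined by a two-way edge, and so are $j$ and $j'$. Thus both $i'$ and $j'$ know $h=\mathrm{sign}(X_i-X_j)$. By (1) and Proposition 3.1(a),
$$E|X_i-X_j|\le E[h(X_{i'}-X_{j'})]+E|X_i-X_{i'}|+E|X_j-X_{j'}|\le6\epsilon.$$
So the gap is at most $10\epsilon$.

(b) The upper bound is Proposition 4.1. For the lower bound, we assign each player one of the four roles in Proposition 4.2, and give her the partition and interpretation of that role. Take an arc with at least three players, listed in the direction of the ring. Its first player takes role 2, its second takes role 3, and the rest take role 4. Everybody in the other arc takes role 1. This structure is settled for $G$. Now choose $\delta=2^{-d}/3$ within a factor of 2 of a sufficiently small constant times $\sqrt{\epsilon/\log\log(1/\epsilon)}$.

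(c) The upper bound is Proposition 3.1(c). For the lower bound, use three of the one-way edges to cut the ring into three consecutive groups. Give everybody in the $j$th group the partition and interpretation of player $j$ in $M_\delta$. This structure is settled for $G$. Apply Proposition 3.3 with the largest permitted $\delta\le\sqrt\epsilon/6$. ∎

All three cases occur with four players. The rate even depends on where the one-way edges are placed. The ring $1\leftrightarrow2\to3\leftrightarrow4\to1$ has the linear rate, while the ring of Proposition 4.2, which has the same number of links, comes close to $\sqrt\epsilon$.

## 5 Ambiguity or heterogeneous priors?

Halpern and Kets (2012) show that heterogeneous priors can generate patterns of belief that ambiguity with a common prior cannot. One might therefore expect a small difference in priors to sustain more disagreement than a small amount of ambiguity. On rings, the two sustain the same amount, up to a constant factor.

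Consider finite structures with a common interpretation, in which each player $i$ has her own prior $\nu_i$ that gives positive probability to each of her cells. Now $X_i=\nu_i([[p]]\mid\Pi_i)$. Define $D'_G(\epsilon)$ as in Definition 2.1, but compute the gap under $\nu_1$, and replace the bound on ambiguity by the requirement that $|\nu_i(U)-\nu_j(U)|\le\epsilon$ for all players $i,j$ and events $U$.

**Proposition 5.1.** *For every network $G$, we have $D_G(\epsilon)\le D'_G(\epsilon)$. Theorems 3.4 and 4.3 hold for $D'_G$, with $2\epsilon$ in place of $\epsilon$ in the upper bounds.*

**Proof.** Let $M$ be a structure with a common prior that is settled for $G$, with $\mathrm{amb}(M)\le\epsilon$. Take the state space $\Omega\times\{0,1\}$, with the partitions induced by the first coordinate, and let $p$ be true iff the second coordinate is 1. Let $\nu_i$ be the distribution of $(\omega,Y_i(\omega))$ under $\nu$. These priors differ by at most $\epsilon$ on every event, and each has marginal $\nu$ on $\Omega$. Player $i$'s posterior is still $X_i$. So the new structure is settled and has the same gap.

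For the upper bounds, take any structure allowed in the definition of $D'_G(\epsilon)$, and let $Y$ be the indicator of $[[p]]$. If $j$ knows $h$ and $|h|\le1$, then $h(X_j-Y)$ takes values in $[-1,1]$ and has mean zero under $\nu_j$. Its mean under $\nu_1$ is therefore at most $2\epsilon$ in absolute value. This is (1) with $2\epsilon$ in place of $\epsilon$, which is all that the upper bounds used. ∎

## 6 Discussion

Without ambiguity, every strongly connected network leads players with a common prior to consensus, so the shape of the network makes no difference to whether they agree. We have shown that it makes a large difference to how robustly they agree. The linear bound of Halpern and Kets extends to the rings in Theorem 4.3(a) and to no others. On the remaining rings, the ratio of lasting disagreement to ambiguity is unbounded.

Our classification covers only rings. For an arbitrary fixed strongly connected network, we have shown that the rate lies between $\epsilon$ and $\sqrt\epsilon$. We do not know which networks have the linear rate, or which rates occur besides the three found here. We have also made no attempt to optimize constants. Finally, our examples use information that is tailored to the worst case. It would be interesting to know how much of the effect remains when the players start with conditionally independent signals.
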